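# Sharp Smoothness Thresholds for Substitution Bandwidth Selectors in Local Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bandwidth selector of Huang and Fan (1996) substitutes a pilot fit into the exact bias and variance of local linear regression. They required five derivatives for a relative rate of $n^{-1/2}$, and suggested that 4.5, or possibly 4.25, might suffice. We determine what can be gained by changing the pilot. We assume normal errors and a smooth design density and kernel. Rates are uniform over a Hölder ball of order $s\in[4,5]$ and over a ball of twice differentiable weights. The pilots meet mild accuracy conditions and depend on neither the weight nor the trial bandwidth. In this setting the rate $n^{-1/2}$ is attainable with a linear pilot exactly when $s=5$, with a possibly nonlinear pilot using a window of order $n^{-1/10}$ exactly when $s\ge4.5$, and with an unrestricted pilot exactly when $s\ge4.25$. The thresholds do not move if the data choose among $\exp(n^{o(1)})$ pilots. We also find the exact slower rates for linear pilots and, when $s\ge4.25$, for windows between $n^{-1/10}$ and 1.

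*Key words and phrases.* Bandwidth selection, convex minorant, local linear regression, lower bound, pilot estimator.

*Abbreviated title:* Thresholds for substitution selectors.

## 1 Introduction

Given the design, the bias and variance of a local linear fit have exact expressions. Fan and Gijbels (1995) proposed to insert pilot estimates into these expressions and to minimize the resulting estimated error over the bandwidth. Huang and Fan (1996) carried the bias approximation to the fourth derivative, aiming at the relative rate $n^{-1/2}$ that Hall *et al.* (1991) had obtained in density estimation. Their pilot is a local polynomial with a window of order $n^{-1/10}$, and they assume five derivatives. After their Theorem 3 they remark that this might be reduced to 4.5 or possibly 4.25, and they leave the minimal condition aside. Fan and Huang (1999) obtained the rates $n^{-2/7}$ and $n^{-2/5}$ for cubic and quintic pilots.

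The accuracy of such a selector is governed by the estimation of an integrated squared second derivative. For unrestricted estimators of this functional, the threshold 4.25 goes back to Bickel and Ritov (1988). For regression, see Huang and Fan (1999) and Efromovich and Samarov (2000). Hall and Marron (1991) and Fan and Marron (1992) give lower bounds for unrestricted bandwidth selectors. These bounds do not locate the limit of substitution, which must use the *square of one fitted curve*. Closer in spirit are Bickel and Ritov (2003), on curves that can be substituted into many functionals, and Cai and Low (2005), on the limits of quadratic rules. McGrath and Mukherjee (2022) prove lower bounds for particular wavelet plug-in estimators. We know of no earlier sharp bound over all linear pilots or all local pilots.

We prove such bounds under Conditions (A) and (B) of Section 3. The errors are normal, the pilot does not involve the weight or the trial bandwidth, and rates are uniform over the regression function and the weight. For smoothness $s\in[4,5]$, the best relative rate with a linear pilot is
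$$n^{-s/(s+5)}.$$
For an arbitrary pilot that uses responses within distance $g$ of each point, where $n^{-1/10}\lesssim g\le1$, the rate is at best
$$n^{-1/2}+(n^2g)^{-2(s-2)/(4s+1)},$$
and this is attained when $s\ge4.25$. Each of the numbers 5, 4.5 and 4.25 is therefore the exact threshold for a natural class of pilots. Choosing among $J$ pilots from the data gains at most a power of $1+\log J$.

Section 2 describes the selectors, and Section 3 expands their error. Section 4 states the lower bounds. Section 5 constructs pilots that attain them and discusses the results. Proofs are in the Appendix.

## 2 Local linear fitting and pilot substitution

We observe independent pairs
$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $X_i$ has density $f$ on $[0,1]$, $\sigma>0$, and $\varepsilon_i$ is standard normal and independent of $X_i$. Write $\beta_j=m^{(j)}/j!$ and $\beta=\beta_2$. With $u_i=(X_i-x)/h$ and $S_j=(nh)^{-1}\sum_iu_i^jK(u_i)$, the local linear estimate of $m(x)$ is $\sum_iW_iY_i$, where
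$$W_i=\frac{K(u_i)}{nh}\,\frac{S_2-u_iS_1}{S_0S_2-S_1^2}.$$
Put $B_j=\sum_iW_i(X_i-x)^j$ and $V=\sum_iW_i^2$. For a weight $w$ vanishing outside $[a,b]\subset(0,1)$, the conditional mean integrated squared error is
$$M(h)=\int\Big[\Big\{\sum_iW_im(X_i)-m(x)\Big\}^2+\sigma^2V\Big]w(x)\,dx.$$
Its minimizer is denoted by $h_{OPT}$.

A *pilot* is a statistic $(\hat\beta,\hat\beta_3,\hat\beta_4,\hat\sigma^2)$ that depends on neither $w$ nor $h$. Its first three components are curves in $L^2[a,b]$. The *substitution selector* $\hat h$ minimizes
$$\hat M(h)=\int\big[(\hat\beta B_2+\hat\beta_3B_3+\hat\beta_4B_4)^2+\hat\sigma^2V\big]w(x)\,dx.\tag{2.2}$$
This is the integrated criterion of Huang and Fan (1996), with a general pilot. We classify pilots by the curve $\hat\beta$.

* A pilot is *linear* if, given the design, $\hat\beta$ is an affine function of $(Y_1,\dots,Y_n)$. Local polynomials of any degree, splines and series estimators are linear.
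* A pilot is *$g$-local* if, given the design, $\hat\beta(x)$ depends only on the $Y_i$ with $|X_i-x|\le g$. The dependence is arbitrary, so thresholding and adaptation within the window are allowed. Every pilot is 1-local.
* A pilot is *tuned over $J$ candidates* of either kind if $\hat\beta=\hat\beta^{(\hat\jmath)}$, where $\hat\beta^{(1)},\dots,\hat\beta^{(J)}$ are of that kind and $\hat\jmath$ is any function of the whole sample. This covers a pilot bandwidth or degree chosen from a grid by the data.

## 3 Asymptotic expansion

Write $\mu_j=\int u^jK$, $\nu_0=\int K^2$, and
$$\theta=\int\beta^2w,\qquad\hat\theta=\int\hat\beta^2w.$$
The $L^2$ norm is denoted by $\|\cdot\|$.

**Conditions (A):**

(A1) $m\in\Sigma_s$, where $4\le s\le5$. This means that the derivatives of orders $0,\dots,\lfloor s\rfloor$ are continuous and bounded by $L$. For noninteger $s$, the last of them is also Hölder with exponent $s-\lfloor s\rfloor$ and constant $L$.

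(A2) $f$ is positive and twice continuously differentiable on $[0,1]$.

(A3) $w\in\mathcal W$, the class of nonnegative $C^2$ functions on the line that vanish outside $[a,b]$ and satisfy $|w''|\le1$. Also $\theta\ge c_0$, where $c_0>0$ is a sufficiently small constant.

(A4) $K$ is a symmetric density supported on $[-1,1]$, and $K''$ is Lipschitz on the line.

(A5) Both criteria are minimized over $H_n=[\gamma_1n^{-1/5},\gamma_2n^{-1/5}]$. The constants are such that $H_n\supset[h_0/2,2h_0]$ for all the above $(m,w)$, where $h_0^5=\sigma^2\nu_0\int(w/f)/(4\mu_2^2\theta n)$.

We keep $f$ and $\sigma$ fixed. **All $O_P$ and $o_P$ statements are uniform over the pairs $(m,w)$ allowed by (A1) and (A3).** A selector *has rate* $\rho_n$ if $\hat h/h_{OPT}-1=O_P(\rho_n)$.

**Conditions (B):**

(B1) $\hat\sigma^2-\sigma^2=O_P(n^{-1/2})$.

(B2) $\|\hat\beta_3\|+\|\hat\beta_4\|=O_P(1)$ and $\int\beta(\hat\beta_4-\beta_4)w=O_P(n^{-1/10})$.

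(B3) $\|\hat\beta-\beta\|=O_P(n^{-1/9})$ on $[a,b]$.

Conditions (B1) and (B2) correspond to hypotheses in Theorem 3 and Lemma 1 of Huang and Fan (1996). Condition (B3) asks only for the square root of the usual rate at $s=4$.

**Theorem 1** *Under Conditions (A) and (B),*
$$\frac{\hat h-h_{OPT}}{h_{OPT}}=-\{1+o_P(1)\}\frac{\hat\theta-\theta}{5\theta}+O_P(n^{-1/2}).$$
*Moreover, under Conditions (A), every rate $\rho_n$ of any selector satisfies $\liminf n^{1/2}\rho_n>0$.*

## 4 Lower bounds

**Theorem 2** *Assume Conditions (A) and (B), and let the pilot be tuned over $J=J_n$ linear candidates. If $\hat h$ has rate $\rho_n$, then for some $c>0$ and all large $n$,*
$$\rho_n\ge c\big\{n^{-1/2}+(1+\log J)^{-14}\,n^{-s/(s+5)}\big\}.$$

A linear pilot with little noise cannot follow fine oscillations of $m$, and an oscillating weight exposes the failure. A noisy pilot overestimates $\beta^2$ wherever $m$ is linear. To escape both problems, the tuning would have to record which stretches of $m$ are linear, and there are too many possibilities.

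**Theorem 3** *Assume Conditions (A) and (B). Let $g=g_n\le1$ satisfy $\liminf n^{1/10}g>0$, and let the pilot be tuned over $J=J_n$ candidates that are $g$-local. If $\hat h$ has rate $\rho_n$, then for some $c>0$ and all large $n$,*
$$\rho_n\ge c\big\{n^{-1/2}+(1+\log J)^{-5/2}\,(n^2g)^{-2(s-2)/(4s+1)}\big\}.$$

The bound for $g=n^{-1/10}$ also applies to all shorter windows, by inclusion. Both theorems allow the candidates to use $f$, $\sigma$ and $s$.

When $g\to0$, the usual testing argument does not give Theorem 3, because the whole sample distinguishes the hypotheses that we use. The proof rests instead on an inequality
$$(E_1\phi)^2\le2\,E_0\phi\;E_2\phi$$
for three priors and every *nonnegative* local statistic $\phi$. It prevents the three expectations from being close to 0, close to 1 and at most about 4. Averaging over windows does not remove this bias.

The inequality is an application of the Cauchy–Schwarz inequality, as are the bounds of Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023). Here nonnegativity takes the place of a variance constraint. Priors made of bumps with random signs are standard; see Bickel and Ritov (1988). The proof of Theorem 2 uses an elementary form of the link between small ball probabilities and entropy found by Kuelbs and Li (1993).

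## 5 Bandwidth selectors attaining the bounds

Split the sample by the parity of $i$, and divide $[0,1]$ into $\lceil n^{9/10}\rceil$ equal bins. For $k=1,2$, let $\tilde Y_k$ be the step function of bin averages of the responses in half $k$, with value zero on empty bins. Let $\Phi$ be a smooth kernel supported on $[-1,1]$, with integral one and vanishing moments of orders 1 to 5. Put
$$\Phi_\lambda=\lambda^{-1}\Phi(\cdot/\lambda),\qquad D_{k,\lambda}=\tfrac12(\Phi_\lambda*\tilde Y_k)''.$$
Take $\hat\beta_3=0$ and $\hat\beta_4=D_{1,\lambda_0}''/12$ with $\lambda_0=n^{-1/9}$. Let $\hat\sigma^2$ be the difference estimator of Rice (1984).

The *linear pilot* is $\hat\beta=D_{1,\lambda}$ with $\lambda=n^{-1/(s+5)}$.

For the *local pilot*, let $s\ge17/4$ and let $g$ be as in Theorem 3. If $s>9/2$, replace $s$ by $9/2$. Set
$$\ell=\frac{g\min(a,1-b)}{10},\qquad\lambda=c(n^2g)^{-1/(4s+1)},\qquad\lambda_1=n^{-2/17},$$
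with the constant $c$ so small that $\lambda\le\ell$. Let $\omega_k(x)=\omega(x/\ell-k)$ be a smooth nonnegative partition of unity, with $\omega$ supported on $[-1,1]$. We use the $O(1/\ell)$ indices $k$ for which the support of $\omega_k$ meets $[a,b]$.

**STEP 1:** Form a signed estimate of $\beta^2$:
$$U=A_1A_2,\qquad A_1=D_{1,\lambda},\qquad A_2=2D_{2,\lambda_1}-D_{2,\lambda}.$$

**STEP 2:** On $I_k=[(k-2)\ell,(k+2)\ell]$, compute $G_k(x)=\int(x-t)_+\omega_k(t)U(t)\,dt$. Let $\mathcal C_k$ be the set where $G_k$ equals its greatest convex minorant on $I_k$.

**STEP 3:** Put $U_k=\pi_k\omega_kU1_{\mathcal C_k}$, with $\pi_k\in[0,1]$ chosen so that $\int U_k=(\int\omega_kU)_+$. Lemma 3 shows that this is possible and that $U_k\ge0$.

**STEP 4:** Use $\hat\beta=\operatorname{sgn}(A_1)(\sum_kU_k)^{1/2}$ in (2.2).

The value $\hat\beta(x)$ uses responses within $4\ell\le g$ of $x$. Products of independent estimates at different resolutions are familiar in functional estimation; see Robins *et al.* (2008). Steps 2 and 3 turn the product into a square while nearly preserving its integrals against all the weights.

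**Theorem 4** *Under Conditions (A), both pilots satisfy Conditions (B), and:*

*(a) with the linear pilot, $\hat h$ has rate $n^{-s/(s+5)}$;*

*(b) for $s\ge17/4$ and $g$ as in Theorem 3, with the local pilot, $\hat h$ has rate $n^{-1/2}+(n^2g)^{-2(s-2)/(4s+1)}$.*

Comparing exponents in Theorems 2–4 gives the thresholds.

**Corollary 1** *Under Conditions (A), consider pilots that satisfy Conditions (B) and are tuned over $J_n$ candidates, where $\log J_n\le n^{o(1)}$. With linear candidates, the rate $n^{-1/2}$ is attainable if and only if $s=5$. With $g$-local candidates, where $g\asymp n^{-\alpha}$ and $0\le\alpha\le1/10$, it is attainable if and only if*
$$s\ge2+\frac{9}{4(1-\alpha)}.$$

The table lists some of the optimal rates for $J=1$.

| pilot | $s=4.25$ | $s=4.5$ | $s=5$ |
|---|---|---|---|
| linear | $n^{-17/37}$ | $n^{-9/19}$ | $n^{-1/2}$ |
| window $n^{-1/10}$ | $n^{-19/40}$ | $n^{-1/2}$ | $n^{-1/2}$ |
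| unrestricted | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

At $s=4.25$ the optimal rate is $n^{-1/2}g^{-1/4}$, so any shrinking window loses the root-$n$ rate. The loss needs both locality and nonnegativity. Indeed, take $g=1$ in the construction. The signed estimate $U$ then has a window of order $n^{-1/9}$, and the proof shows that $\int wU-\theta=O_P(n^{-1/2})$. The estimate $\hat\beta^2$ is nonnegative and equally accurate, but its window does not shrink.

We do not claim that the powers of $\log J$ are sharp. The lower bounds do not cover pilots that vary with $w$ or $h$. Pilots varying with $h$ are used by Jones, Marron and Park (1991) and in the simulations of Huang and Fan (1996).

## 6 Appendix

Put $r=s-2$. The constants $c,C$ may change from line to line and do not depend on $n,m,w$ or $J$. Let $\mathcal D_n$ be the event that, in each half sample, the empirical and true probabilities of every interval $I$ differ by at most
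$$C\{(|I|\log n/n)^{1/2}+\log n/n\}.$$
Bernstein's inequality, applied to intervals with endpoints in $n^{-1}\mathbb Z$, gives $P(\mathcal D_n)\to1$.

**Proof of Theorem 1:** We work on $\mathcal D_n$, uniformly in $x\in[a,b]$ and $h\in H_n$. Let $\eta=n^{-2/5}(\log n)^{1/2}$ and $\partial=h\,d/dh$. If $\phi$ is supported on $[-1,1]$ and has a bounded Lipschitz constant, integration by parts gives
$$\frac1{nh}\sum_i\phi(u_i)=f(x)\int\phi+hf'(x)\int u\phi+O(\eta).\tag{6.1}$$
Applying $\partial$ to the left side replaces $\phi$ by $-(u\phi)'$. Hence, for $\phi=u^jK$ or $u^jK^2$, (6.1) can be differentiated twice term by term.

Write $O^*$ for a bound that also holds for the first two $\partial$-derivatives. The terms of order $h$ cancel in $S_2S_3-S_1S_4$, and we obtain
$$B_2=h^2\{\mu_2+O^*(\eta)\},\quad B_3=O^*(h^3\eta),\quad B_4=h^4\{\mu_4+O^*(h)\},\quad V=\frac{\nu_0+O^*(h)}{nhf(x)}.$$

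The true bias is $\beta B_2+\beta_3B_3+\mathcal R$, where
$$\mathcal R=\sum_iW_iR(x,X_i),\qquad R(x,y)=m(y)-\sum_{j\le3}\beta_j(x)(y-x)^j.$$
Let $K_0=K$ and $K_{k+1}=-(uK_k)'$. For $k\le2$,
$$\partial^kW_i=\{K_k(u_i)+O(h)1_{|u_i|\le1}\}/\{nhf(x)\}.$$
Apply (6.1) to $K_k(u)h^{-4}R(x,x+hu)$. This gives
$$\partial^k\mathcal R=\int K_k(u)R(x,x+hu)\,du+O(h^5)=O(h^4).$$
Since $\beta w$ is Lipschitz, $\int\beta(x)w(x)\{m^{(4)}(x+z)-m^{(4)}(x)\}dx=O(|z|)$. The integral form of Taylor's remainder therefore yields
$$\int\beta w\,\partial^k\mathcal R=4^k\mu_4h^4\int\beta\beta_4w+O(h^5).$$

Expanding the squares in $\hat M$ and $M$, we find
$$\begin{aligned}\partial(\hat M-M)={}&\int(\hat\beta^2-\beta^2)\,\partial(B_2^2)\,w+12\mu_2\mu_4h^6\int(\hat\beta\hat\beta_4-\beta\beta_4)w\\&+(\hat\sigma^2-\sigma^2)\int w\,\partial V+O_P(h^5\eta).\end{aligned}$$
By Conditions (B), and because $\eta n^{-1/9}=o(n^{-1/2})$,
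$$\partial(\hat M-M)=h^4\{4\mu_2^2(\hat\theta-\theta)+O_P(n^{-1/2})\}\tag{6.2}$$
uniformly on $H_n$. The same expansions give $\hat M-M=o_P(h^4)$ and
$$M(h)=\mu_2^2\theta h^4+\frac{\sigma^2\nu_0}{nh}\int\frac wf+O^*(h^5).$$
Thus both minimizers are $h_0\{1+o_P(1)\}$ and are interior points of $H_n$. Between them, $\partial^2M=20\mu_2^2\theta h_0^4\{1+o_P(1)\}$. The first assertion follows from (6.2) and the mean value theorem in $\log h$.

For the second, fix smooth functions $m_0,w_0$ supported in the left half of $[a,b]$, with $2m_0\in\Sigma_s$, $w_0\in\mathcal W$ and $\theta\ge c_0$. Their existence is the smallness requirement on $c_0$. Replacing $m_0$ by $(1+n^{-1/2})m_0$ changes $\partial M$ by an amount of exact order $n^{-1/2}h^4$. Since $\partial^2M=O(h^4)$, it changes $\log h_{OPT}$ by at least $cn^{-1/2}$ on $\mathcal D_n$. A rate that is $o(n^{-1/2})$ along a subsequence would give a consistent test between the two models. This is impossible, because their Kullback–Leibler divergence is bounded. $\Box$

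For the lower bounds we take $\sigma=1$, which affects only constants. Let $I$ be the right half of $[a,b]$, and let $p=10^{-4}$. Put $Q=\lceil C_1(1+\log J)\rceil$, where $C_1$ is a large absolute constant.

**Lemma 1** *Under Conditions (A) and (B), suppose that $\hat h$ has rate $\rho_n$. There is a constant $C$ such that, for large $n$, the number $\rho=C\rho_n$ is at least $n^{-1/2}$ and has the following property. Let $m-m_0\in\frac12\Sigma_s$ be supported in $I$. Let $v_1,v_2,\dots$ be finitely many members of $\mathcal W$ with nonoverlapping supports in $I$, and put $Z_k=\int v_k(\hat\beta^2-\beta^2)$. Then, for all signs $\epsilon_k$,*
$$P\Big(\Big|\sum\epsilon_kZ_k\Big|>\rho\Big)\le p,\qquad P\Big(\sum Z_k^2>4\rho^2\Big)\le6p.$$

**Proof:** By Theorem 1, $\rho_n\ge cn^{-1/2}$ and $\hat\theta-\theta=O_P(\rho_n)$. The sum $\sum\epsilon_kZ_k$ is the difference between the values of $\hat\theta-\theta$ for the weights $w_0+\sum_{\epsilon_k=1}v_k$ and $w_0+\sum_{\epsilon_k=-1}v_k$. This gives the first bound. For independent random signs, the Paley–Zygmund inequality gives $(\sum\epsilon_kZ_k)^2\ge\frac14\sum Z_k^2$ with conditional probability at least $3/16$. The second bound follows. $\Box$

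Both bounds may be averaged over any prior on $(m,\epsilon)$ that does not depend on the design.

A *site* is an interval $[x_k,x_k+\lambda]\subset I$. Its *bump* is $\delta_k(x)=c_1\lambda^s\psi((x-x_k)/\lambda)$, where $\psi\ne0$ is smooth and supported in $(0,1)$. If $c_1$ is small, every combination of bumps on nonoverlapping sites with coefficients in $[-2,2]$ lies in $\frac14\Sigma_s$. For the values of $\lambda$ used below, we have on $\mathcal D_n$
$$\sum_i\delta_k(X_i)^2\le\kappa^2:=Cc_1^2n\lambda^{2s+1}.\tag{6.3}$$

**Proof of Theorem 2:** Let $\lambda=n^{-1/(s+5)}$, so that $\kappa^2\asymp\lambda^{s-4}$. We must show that
$$\rho\ge cQ^{-14}\lambda^s.\tag{6.4}$$
We may assume $\rho\le\lambda^s$. Since $\rho\ge n^{-1/2}$, we may also assume $Q^{14}\le n^{1/2}\lambda^s\le\lambda^{-1/2}$.

*The prior.* Divide $I$ into $Q$ equal blocks. Let $I_q'$ be the middle third of block $q$, and let $\|\cdot\|_q$ be the norm of $L^2(I_q')$. By rescaling a fixed smooth function, choose $m_q$ supported in block $q$ with $m_q''/2=\gamma:=cQ^{-r}$ on $I_q'$. Take $c$ so small that all subsums of the $m_q$ lie in $\frac14\Sigma_s$. Place $N\asymp1/(Q\lambda)$ nonoverlapping sites in each $I_q'$. Then $N\ge32Q$ for large $n$. Let
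$$m=m_0+\sum_qt_q\Big(m_q+\sum_{k=1}^N\epsilon_{qk}\delta_{qk}\Big),$$
where the $t_q\in\{0,1\}$ and $\epsilon_{qk}\in\{-1,1\}$ are independent and uniform.

Fix $q$. There is a weight in $\mathcal W$, supported in block $q$, that is at most $CQ^{-2}$ everywhere and at least $cQ^{-2}$ on $I_q'$. Put $\tau^2=Q^2\rho/c$, which is at most 1 for large $n$. By Lemma 1, outside an event of probability $p$,
$$\|\hat\beta\|_q\le\tau\ \text{ if }t_q=0,\qquad\|\hat\beta\|_q\le C\ \text{ if }t_q=1.\tag{6.5}$$

The linear part of a candidate maps $\mathbb R^n$ into $L^2(I_q')$. Let $d_l$ be its singular values. Call the candidate *quiet* on block $q$ if
$$\prod_l(1+2d_l^2/\tau^2)\le e^{2Q}.$$
This property depends only on the design.

*Blocks with $t_q=0$.* For standard normal $Z$ and any real $y$, we have $Ee^{-(y+dZ)^2}\le(1+2d^2)^{-1/2}$. Hence, given the design and $m$, a candidate that is not quiet satisfies
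$$P(\|\hat\beta^{(j)}\|_q\le\tau)\le e\,E\exp(-\|\hat\beta^{(j)}\|_q^2/\tau^2)\le e^{1-Q}.$$
Together with (6.5), this gives
$$P(t_q=0,\ \hat\jmath\text{ is not quiet on }q)\le p+Je^{1-Q}.\tag{6.6}$$

*Quiet candidates have few possible outputs.* Suppose $t_q=1$ and $\mathcal D_n$ holds. Condition on the design, the errors, and all prior variables except $\epsilon=(\epsilon_{qk})_{k\le N}$. On $I_q'$, a quiet candidate equals a fixed function plus $\sum_ld_lz_le_l$. Here the $e_l$ are orthonormal, and by (6.3) each $z_l$ is a linear combination of the signs with variance at most $\kappa^2$. In particular $Ee^{z_l^2/(4\kappa^2)}\le\sqrt2$.

Put $y_l=\min(1,d_l^2/\tau^2)$. Quietness gives $\sum y_l\le2Q$, so by convexity
$$E\exp\Big\{\sum y_lz_l^2/(8Q\kappa^2)\Big\}\le\sqrt2.$$
Thus $\sum y_lz_l^2\le D^2:=8Q^2\kappa^2$, except with probability $2e^{-Q}$.

On this event the terms with $d_l\le\tau$ have total norm at most $\tau D$. There are at most $2Q$ other terms, and each has $|z_l|\le D$. Round their coefficients $d_lz_l$ toward zero to multiples of $\tau D$. The number of possible outcomes is at most $\prod_{d_l>\tau}(1+2d_l/\tau)\le e^{2Q}$.

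Consequently there is a set $\mathcal U$ of at most $Je^{2Q}\le e^{3Q}$ functions, not depending on $\epsilon$, with the following property. Except with probability $2Je^{-Q}$, every quiet candidate lies within distance
$$d_*=CQ^{3/2}\kappa\tau\le1$$
of $\mathcal U$ in $L^2(I_q')$.

*Blocks with $t_q=1$.* Choose a smooth $\varphi\ge0$, not identically zero, supported where $\psi''>0$. On site $k$ of the block, put $v_k(x)=c\lambda^2\varphi((x-x_k)/\lambda)\in\mathcal W$. Define $T(u)\in\mathbb R^N$ by
$$T_k(u)=\int v_k\{u^2-\gamma^2-(\delta_{qk}''/2)^2\}.$$
Then $T(\beta)=\zeta\epsilon$ with $\zeta\asymp\gamma\lambda^{s+1}$. Write $|\cdot|$ for the Euclidean norm. By Hoeffding's inequality, except with probability $e^{-Q}$,
$$\langle\epsilon,T(u)\rangle\le\sqrt{8Q}\,|T(u)|\quad\text{for all }u\in\mathcal U.$$
By Lemma 1, outside an event of unconditional probability $7p$,
$$|\langle\epsilon,T(\hat\beta)-T(\beta)\rangle|\le\rho,\qquad|T(\hat\beta)-T(\beta)|\le2\rho.$$

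Suppose that none of the exceptional events occurs and that $\hat\jmath$ is quiet. Choose $u\in\mathcal U$ within $d_*$ of $\hat\beta$. By (6.5), $\sum_k|T_k(u)-T_k(\hat\beta)|\le C\lambda^2d_*$. Therefore
$$N\zeta\le\sqrt{8Q}\,(\sqrt N\zeta+2\rho+C\lambda^2d_*)+\rho+C\lambda^2d_*.$$
Now $\sqrt{8QN}\le N/2$, $N\zeta\ge cQ^{-4}\lambda^s$, and $\lambda^2d_*\le CQ^{5/2}(\lambda^s\rho)^{1/2}$. Since $\rho\le\lambda^s$, it follows that
$$Q^{-4}\lambda^s\le CQ^3(\lambda^s\rho)^{1/2},$$
which is (6.4). So if (6.4) fails,
$$P(t_q=1,\ \hat\jmath\text{ is quiet on }q)\le8p+3Je^{-Q}+P(\mathcal D_n^c).\tag{6.7}$$

*Conclusion.* Give each candidate the word in $\{0,1\}^Q$ that marks the blocks on which it is not quiet. If (6.4) fails, (6.6) and (6.7) show that the selected word differs from $t=(t_q)$ in each position with probability at most $1/8$. It is then within Hamming distance $Q/4$ of $t$ with probability at least $1/2$. But the $J$ words are functions of the design, and so are independent of $t$. Hoeffding's inequality bounds this probability by $Je^{-Q/8}<1/2$, a contradiction. $\Box$

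For Theorem 3 we use three laws for the coefficient of a bump:

* $\Pi_0$ is the point mass at 0.
* $\Pi_1$ is uniform on $\{-1,1\}$.
* $\Pi_2$ gives mass $e^{-\kappa^2}/(2\cosh\kappa^2)$ to 0 and divides the rest equally between $-2$ and $2$.

Given a design in $\mathcal D_n$, let $E_t$ denote expectation when the coefficients are independent with law $\Pi_t$.

**Lemma 2** *Let $\phi\ge0$ depend on the responses in at most $N$ sites, and possibly on responses outside all sites. If $N\kappa^4\le1$, then $(E_1\phi)^2\le2E_0\phi\,E_2\phi$.*

**Proof:** For one site put $y=\sum_i\delta_k(X_i)^2\le\kappa^2$ and $z=\sum_i\delta_k(X_i)Y_i$. The likelihood ratios with respect to $\Pi_0$ are
$$\Lambda_1=e^{-y/2}\cosh z,\qquad\Lambda_2=\frac{e^{-\kappa^2}+e^{\kappa^2-2y}\cosh2z}{2\cosh\kappa^2}.$$
With $d=\kappa^2-y\ge0$, we have $1+\cosh2z\le e^{-d}+e^d\cosh2z$. Multiplying by $e^{-y}/2$ gives $\Lambda_1^2\le\cosh(\kappa^2)\Lambda_2$. Taking products over the sites,
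$$(E_1\phi)^2\le E_0\phi\;E_0\Big(\phi\prod\Lambda_1^2\Big)\le\cosh(\kappa^2)^NE_0\phi\,E_2\phi.$$
Finally, $\cosh(\kappa^2)^N\le e^{N\kappa^4/2}\le2$. $\Box$

**Proof of Theorem 3:** For $s>9/2$ the bound reduces to $\rho_n\ge cn^{-1/2}$, so assume $s\le9/2$. Put $\lambda=c(n^2g)^{-1/(4s+1)}$, with $c$ so small that $\lambda\le g$. We must show that $\rho\ge cQ^{-5/2}\lambda^{2r}$.

A *cell* consists of $\lceil g/\lambda\rceil$ consecutive sites. Three cells contain at most $N=6g/\lambda$ sites. By (6.3), $N\kappa^4\le1$ if $c_1$ is small.

Suppose first that $Qg\le|I|/20$. Place $Q$ nonoverlapping blocks in $I$, each of length of order $1/Q$ and made of at least ten cells. Give the blocks independent types, uniform on $\{0,1,2\}$. In a block of type $t$, draw the bump coefficients independently from $\Pi_t$. Let $m$ be $m_0$ plus the resulting sum of bumps.

Choose $v_q\in\mathcal W$ supported in block $q$ with its two end cells removed, and at least $cQ^{-2}$ on the middle third. Under type 1, the integral $\int v_q\beta^2$ has a nonrandom value
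$$\Theta_q\ge cQ^{-3}\lambda^{2r}.$$
It is zero under type 0 and at most $4\Theta_q$ under type 2.

Fix a design in $\mathcal D_n$, a candidate $j$ and a block $q$. Write
$$S=\Theta_q^{-1}\int v_q(\hat\beta^{(j)})^2=\sum_l\phi_l,$$
where $\phi_l\ge0$ is the contribution of cell $l$. By locality, $\phi_l$ depends only on the responses in cells $l-1$, $l$ and $l+1$.

Put $\chi_l=1-e^{-\phi_l}$. Within each residue class of $l$ modulo 3, these variables are independent under each type. For each such class,
$$E_te^{-S}\le\prod(1-E_t\chi_l)\le\exp\Big(-\sum E_t\chi_l\Big).$$
Adding over the three classes gives $\sum_lE_t\chi_l\le3|\log E_te^{-S}|$. Also $1-e^{-S}\le\sum_l\chi_l$. Lemma 2 and the Cauchy–Schwarz inequality now yield
$$(1-E_1e^{-S})^2\le18\,|\log E_0e^{-S}|\;|\log E_2e^{-S}|.\tag{6.8}$$

Call the candidate *accurate* on the block if $|S-\Theta_q^{-1}\int v_q\beta^2|\le10^{-3}$. Suppose this had probability at least $0.999$ under each type. Then the left side of (6.8) would exceed $0.39$, and the right side would be at most $18(0.0021)(4.003)<0.16$. Hence, with a random type, the candidate is inaccurate with probability at least $1/3000$.

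Given the design, these events are independent across blocks. By Chernoff's inequality, except with probability $Je^{-Q/24000}\le1/4$, every candidate is inaccurate on at least $Q/6000$ blocks. This includes the selected candidate. So with probability at least $3/4-o(1)$,
$$\sum_q\Big\{\int v_q(\hat\beta^2-\beta^2)\Big\}^2\ge cQ\,(Q^{-3}\lambda^{2r})^2.$$
Lemma 1 gives $\rho\ge cQ^{-5/2}\lambda^{2r}$.

If $Qg>|I|/20$, then $Q^{-5/2}\lambda^{2r}\le Cn^{-4r/(4s+1)}$. In this case redefine $\lambda$ with $g=1$. Fill $I$ with sites, all of one random type, and use a fixed nonzero weight supported in $I$. Lemma 2 now applies to every nonnegative statistic, so (6.8) holds for $\hat\beta$ itself. It is inaccurate with probability at least $1/3000-o(1)>p$. Lemma 1 gives $\rho\ge cn^{-4r/(4s+1)}$, as required. $\Box$

**Proof of Theorem 4:** Condition on a design in $\mathcal D_n$. Every bin contains at least $cn^{1/10}$ points from each half sample. Hence
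$$|E\tilde Y_k-m|\le Cn^{-9/10},\qquad\operatorname{var}\int\phi\tilde Y_k\le C\|\phi\|^2/n.$$
For any bandwidth $t\to0$ with $t\ge n^{-2/17}$, write $D_{k,t}=ED_{k,t}+\zeta''$, where $\zeta=\frac12\Phi_t*(\tilde Y_k-E\tilde Y_k)$. The process $\zeta$ is centered Gaussian, and
$$E\zeta^{(j)}(x)^2\le\frac C{nt^{2j+1}},\qquad\operatorname{var}\int\phi\zeta\le\frac{C\|\phi\|^2}n.\tag{6.9}$$
The $j$th derivative of $ED_{k,t}-\Phi_t*\beta$ is $O(n^{-9/10}t^{-2-j})$. This binning error is $O(n^{-1/2})$ for $j=0$, is $O(t^{r-j})$ for $j\le2$, and is bounded for $j=3$.

Since $(w\beta)''$ is bounded,
$$\int w\beta(\Phi_t*\beta-\beta)=\tfrac12\int(w\beta)''(\Phi_t*m-m)=O(t^s).$$
As $|\Phi_t*\beta-\beta|\le Ct^r$ and $2r\ge s$, it follows that
$$\int w(\Phi_t*\beta)^2=\theta+O(t^s).\tag{6.10}$$

Rice's estimator satisfies (B1), because the squared increments of $m$ along the ordered design sum to at most $L^2$. By (6.9), $\|\hat\beta_4\|=O_P(1)$. Also
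$$\int w\beta(\hat\beta_4-\beta_4)=\tfrac1{12}\int(w\beta)''(D_{1,\lambda_0}-\beta)=O_P(n^{-2/9}).$$
This proves (B2).

*Part (a).* By (6.9) and (6.10),
$$\hat\theta-\theta=O(\lambda^s+n^{-1/2})+2\int(wE\hat\beta)''\zeta+\int w(\zeta'')^2=O_P\{\lambda^s+n^{-1/2}+(n\lambda^5)^{-1}\}.$$
This is $O_P(n^{-s/(s+5)})$. Moreover $\|\hat\beta-\beta\|=O_P(n^{-2/9})$, so (B3) holds and Theorem 1 applies.

*Part (b).* At $s=9/2$ the asserted rate is already $n^{-1/2}$, so we may assume $17/4\le s\le9/2$. Put $R_n=n^{-1/2}+\lambda^{2r}$. For large $n$ the definitions give
$$cn^{-1/9}\le\lambda\le Cn^{-1/10},\qquad\lambda^2\le\lambda_1\le\lambda\le\ell,\qquad\frac{\ell^{1/2}}{n\lambda^{9/2}}\asymp\ell\lambda^{2r}.\tag{6.11}$$

Write $A_1=u-e+\xi_1$ and $A_2=u+e+\xi_2$, where $u$ and $e$ are nonrandom and the $\xi_i=\zeta_i''$ are centered and independent. Then $u=\Phi_{\lambda_1}*\beta+O(n^{-1/2})$, the Hölder norm of $u$ of order $r$ is bounded, and $|e^{(j)}|\le C\lambda^{r-j}$ for $j\le2$. The bounds (6.9) hold with $t=\lambda$ for $\zeta_1$, and with $t=\lambda_1$ for both $\zeta_i$. With $\xi=\xi_1+\xi_2$,
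$$U=u^2+u\xi-e^2+\Xi,\qquad\Xi=e(\xi_1-\xi_2)+\xi_1\xi_2.\tag{6.12}$$

By (6.10), $\int wu^2=\theta+O(n^{-1/2})$. Integration by parts and (6.9) show that $\int wu\xi$ and $\int we\xi_i$ are $O_P(n^{-1/2})$. Conditioning on $\xi_1$ gives
$$E\Big(\int w\xi_1\xi_2\Big)^2\le\frac C{n^2\lambda^9}\le\frac Cn.$$
Hence
$$\int wU-\theta=O_P(R_n).\tag{6.13}$$

The next two lemmas bound the effect of Steps 2 and 3. Let $\breve G_k$ be the convex minorant in Step 2, and put
$$\Delta_k=\sup_{I_k}(G_k-\breve G_k),\qquad N_k=\Big(\int\omega_kU\Big)_-.$$

**Lemma 3** *Step 3 is well defined, $0\le U_k\le\omega_kU_+$, and $|\int w(U_k-\omega_kU)|\le C(N_k+\Delta_k)$ for all $w\in\mathcal W$.*

**Proof:** The minorant is linear on each component of $I_k\setminus\mathcal C_k$ and is tangent to $G_k$ at interior contact points. Thus $\breve G_k'$ is Lipschitz, and $\breve G_k''=\omega_kU1_{\mathcal C_k}\ge0$ almost everywhere.

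The function $H=\breve G_k-G_k$ is nonpositive and vanishes at both ends of $I_k$. It is linear on the two end pieces of length $\ell$, where $\omega_k=0$. Hence $|H'|\le\Delta_k/\ell$ at the ends, and
$$0\le\int H''\le2\Delta_k/\ell.$$
In particular $\int\breve G_k''\ge(\int\omega_kU)_+$. So $\pi_k$ exists, and $\int|U_k-\breve G_k''|\le2\Delta_k/\ell$.

Put $\tilde w=w-w(k\ell)$, which is $O(\ell)$ on $I_k$. Then
$$\int w(U_k-\omega_kU)=w(k\ell)N_k+\int\tilde w(U_k-\breve G_k'')+\int\tilde wH''.$$
The second term is $O(\Delta_k)$. So is the third, after two integrations by parts. $\Box$

**Lemma 4** *Uniformly in $k$, $EN_k+E\Delta_k\le C\ell R_n$.*

**Proof:** By (6.11), $\lambda^{2r}\le C/(n\lambda^5)$. So both $F=\omega_ke$ and $F=\omega_k\xi_1$ satisfy
$$E\|F^{(j)}\|^2\le C\ell/(n\lambda^{5+2j}),\qquad j=0,2.\tag{6.14}$$

*The bound for $N_k$.* By (6.9), (6.11) and (6.14),
$$\int\omega_ke^2+E\Big|\int\omega_k\Xi\Big|\le C\ell\lambda^{2r}.$$
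To treat $u^2+u\xi$, put $F=\omega_ku$, and let $P$ be the quadratic Taylor polynomial of $u$ at $k\ell$. Equivalence of norms on quadratics gives
$$\sup_{I_k}|P|\le C\ell^{-1/2}\|\omega_kP\|\le C(\ell^{-1/2}\|F\|+\ell^r).$$
Writing $F=\omega_kP+\omega_k(u-P)$, we see that the Hölder constant of $F''$ of order $r-2$ is at most $C(1+\ell^{-r-1/2}\|F\|)$. The decomposition $F''=\Phi_\lambda''*F+(F''-\Phi_\lambda*F'')$ and the inequality $\lambda\le\ell$ then give
$$\|F''\|\le C(\lambda^{-2}\|F\|+\ell^{1/2}\lambda^{r-2}).$$
Since $\int\omega_ku^2\ge\|F\|^2$, (6.9) shows that, for a standard normal variable $Z$,
$$\begin{aligned}\int\omega_k(u^2+u\xi)&\ge\|F\|^2-C|Z|n^{-1/2}(\lambda^{-2}\|F\|+\ell^{1/2}\lambda^{r-2})\\&\ge-\frac{CZ^2}{n\lambda^4}-C|Z|(\ell/n)^{1/2}\lambda^{r-2}.\end{aligned}$$
By (6.11), both terms have expectation $O(\ell\lambda^{2r})$. This proves the bound for $N_k$.

*The bound for $\Delta_k$.* For functions supported in $I_k$, define
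$$\|F\|_*=\sup_{x\in I_k}\Big|\int(x-t)_+F(t)\,dt\Big|\le4\ell\int|F|.$$
If $G$ is convex, then $G-\sup|G-G_k|$ is a convex minorant of $G_k$. This observation, which underlies the lemma of Marshall (1970), gives
$$\Delta_k\le2\|\omega_kU-F_0\|_*\quad\text{for every }F_0\ge0.\tag{6.15}$$

Next, let $F$ be a $C^2$ function that vanishes outside the support of $\omega_k$ and is independent of $\xi_i$. We claim that
$$E\|F\xi_i\|_*\le Cn^{-1/2}E(\lambda_1^{-1}\|F\|+\ell\|F''\|).\tag{6.16}$$
Condition on $F$ and write
$$\int(x-t)_+F\zeta_i''\,dt=F(x)\zeta_i(x)-2\int^xF'\zeta_i+\int^x\!\Big(\int^yF''\zeta_i\Big)dy.$$
For the first term use $\sup|F\zeta_i|^2\le\lambda_1^{-1}\|F\zeta_i\|^2+\lambda_1\|(F\zeta_i)'\|^2$. By (6.9), the expected suprema of the absolute values of the three terms are at most $Cn^{-1/2}$ times
$$\lambda_1^{-1}\|F\|+\|F'\|,\qquad(\ell/\lambda_1)^{1/2}\|F'\|,\qquad\ell\|F''\|,$$
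respectively. Since $\lambda_1\le\ell$ and $\|F'\|^2\le\|F\|\|F''\|$, (6.16) follows.

By (6.11), (6.14) and (6.16),
$$\|\omega_ke^2\|_*+E\|\omega_k\Xi\|_*\le C\ell\lambda^{2r}.\tag{6.17}$$

It remains to treat $\omega_k(u^2+u\xi)$. Put $\lambda_2=(\ell\lambda_1)^{1/2}\le\ell$, and consider the pieces $\omega(x/\lambda_2-j)$ whose supports meet that of $\omega_k$. Call a piece *small* if $|u|\le C_2\lambda_2^2$ on its support, where $C_2=3+4\sup|u''|$. On such a support, $|u'|\le C\lambda_2$.

Let $\chi$ be the sum of the small pieces. The function $F=\omega_k\chi u$ has $|F|\le C\lambda_2^2$ and $|F''|\le C$. So (6.16) gives
$$E\|\omega_k\chi u\xi\|_*\le C\ell n^{-1/2}.\tag{6.18}$$

What is left is $F_1=\omega_k\{u^2+(1-\chi)u\xi\}$. Its negative part is at most $\xi^21\{|u|\le|\xi|\}$, and it vanishes outside the supports of the pieces that are not small. With $\tau^2=C/(n\lambda_1^5)\ge\sup E\xi^2$, the Gaussian fourth moment gives
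$$E(F_1)_-\le\min(\tau^2,3\tau^4/u^2).$$

On the support of a piece that is not small, the choice of $C_2$ ensures that either $|u'|\ge\lambda_2$ throughout or $|u|\ge\lambda_2^2$ throughout. In both cases the last bound integrates to at most $C\tau^3/\lambda_2$. In the first case, change variables to $u$. In the second, bound the minimum by $2\tau^3/|u|$. There are $O(\ell/\lambda_2)$ pieces, so
$$E\|(F_1)_-\|_*\le C\ell^2\tau^3/\lambda_2^2\le C\ell n^{-3/2}\lambda_1^{-17/2}=C\ell n^{-1/2}.\tag{6.19}$$
Take $F_0=(F_1)_+$ in (6.15), and use (6.12) and (6.17)–(6.19). $\Box$

Summing Lemmas 3 and 4 over the $O(1/\ell)$ indices $k$, and using (6.13), we obtain $\hat\theta-\theta=O_P(R_n)$.

Finally we check (B3). Put $\tilde\beta=\operatorname{sgn}(A_1)U_+^{1/2}$, which lies between $A_1$ and $A_2$. We have $0\le U_k\le\omega_kU_+$ and $\int U_k\ge\int\omega_kU$. Hence
$$\|\hat\beta-\tilde\beta\|^2\le\sum_k\int(\omega_kU_+-U_k)\le\sum_k\int\omega_kU_-\le\sum_k\int\omega_k(A_1-A_2)^2.$$
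It follows that $\|\hat\beta-\beta\|=O_P\{\lambda^r+(n\lambda_1^5)^{-1/2}\}=O_P(n^{-1/5})$. Theorem 1 completes the proof. $\Box$

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31**, 1033–1053.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33**, 2930–2956.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**, 1510–1533.

Efromovich, S. and Samarov, A. (2000). Adaptive estimation of the integral of squared regression derivatives. *Scand. J. Statist.* **27**, 335–351.

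Fan, J. and Gijbels, I. (1995). Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation. *J. Roy. Statist. Soc. B* **57**, 371–394.

Fan, J. and Huang, L.-S. (1999). Rates of convergence for the pre-asymptotic substitution bandwidth selector. *Statist. Probab. Lett.* **43**, 309–316.

Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* **20**, 2057–2070.

Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90**, 149–173.

Hall, P., Sheather, S. J., Jones, M. C. and Marron, J. S. (1991). On optimal data-based bandwidth selection in kernel density estimation. *Biometrika* **78**, 263–269.

Huang, L.-S. and Fan, J. (1996). Optimal bandwidth selection for local linear regression. Technical Report M-912, Florida State University.

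Huang, L.-S. and Fan, J. (1999). Nonparametric estimation of quadratic regression functionals. *Bernoulli* **5**, 927–949.

Jones, M. C., Marron, J. S. and Park, B. U. (1991). A simple root $n$ bandwidth selector. *Ann. Statist.* **19**, 1919–1932.

Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* **116**, 133–157.

Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.), 174–176. Cambridge University Press.

McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**, 1215–1230.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.
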